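\documentclass[11pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amsfonts, amssymb, enumerate, bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
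\numberwithin{equation}{section}

\begin{document}
\title[Choosing $k$ at nearly the cost of one prediction]{Choosing $k$ for $k$-nearest neighbor regression at nearly the cost of one prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leave-one-out cross-validation finds a good number of neighbors for $k$-nearest neighbor regression, but it needs all $n$ responses. We show that, up to logarithmic factors, it is enough to observe as many responses as a single prediction uses. For any design in $\rr^d$ and any budget $T$, we construct a random set of at most $T$ design points whose responses yield a value of $k$ with root mean squared error within $T^{-1/2}(\log n)^{O(1)}$ of the best. No smoothness is assumed. The same responses serve to tune kernel, weighted and locally adaptive nearest neighbor estimators. The power of $T$ cannot be improved even by sequential sampling, and it is unattainable if the dimension is unbounded. The proof rests on a version of Stone's lemma in which cones are replaced by intervals of a single list of the points.
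\end{abstract}
\maketitle

\section{Introduction}

In non-parametric regression, responses $y_i=m(\bx_i)+\epsilon_i$ are attached to design points $\bx_1,\ldots,\bx_n\in\rr^d$, and the function $m$ is unknown. The $k$-nearest neighbor ($k$-NN) estimate of $m(\bx)$ is
\begin{equation}\label{knn}
\frac1k\sum_{j\in N_k(\bx)}y_j,
\end{equation}
where $N_k(\bx)$ indexes the $k$ design points closest to $\bx$. Its consistency and rates of convergence are classical \cite{s77, gkkw02}. The value $k^*$ that minimizes its mean squared error $\MSE(k)$ depends on $m$ and on the noise, and has to be learned from data.

The standard tool for this is leave-one-out cross-validation (LOOCV). Li proved its consistency \cite{li84}, and its asymptotic optimality under a growth condition on $n\MSE(k^*)$ \cite{li87}. Azadkia \cite{az19}, whose setting we adopt, gave a non-asymptotic guarantee for arbitrary deterministic designs: the LOOCV choice exceeds $\MSE(k^*)$ by $O(\sqrt{\log n/n})$, whatever the smoothness of $m$. Ways of reducing the computation are given in \cite{ac20, k24}. There are also rules that weight the neighbors \cite{sam12} or let $k$ depend on the query point \cite{kp11, cbs20, zl21}, and these have parameters of their own to be tuned.

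Cross-validation reads all $n$ responses, whereas the prediction \eqref{knn} reads only $k$. When the design is known, responses are costly, and predictions are wanted at a few points, nearly all of the cost therefore goes into tuning. It is not clear that this can be avoided. The errors to be compared can be as small as a multiple of $1/k^*$. Comparing them then takes about $k^*$ validation points, and the prediction at each of these takes about $k^*$ responses. One can cross-validate on a uniform subsample and rescale the answer \cite{hr09, bcfh21}, but the rescaling presupposes the power law that $k^*$ follows.

The closest earlier work is that of Blum and Hu \cite{bh18}, who asked how many responses are needed if one may decide which ones to observe. They showed that the prediction error of $k$-NN for a given $k$ can be estimated to within $t$ from $O(t^{-2})$ responses, and that this order is optimal. They deduced that a $k$ within $t$ of the best can be found from roughly $t^{-3}\log n$ responses. Backurs, Blum and Gupta \cite{bbg20} obtained the order $dt^{-2}$, up to logarithms, for estimating the least error in a family of Nadaraya--Watson estimators. These results concern a random test point and do not require $d$ to be small. A related question for linear regression is studied in \cite{kv18}. To obtain $\MSE(\hat k)/\MSE(k^*)\to1$, however, one needs $t$ to be smaller than $\MSE(k^*)$. Then $t^{-2}$ exceeds $n$ as soon as $\MSE(k^*)\le n^{-1/2}$, which is the usual situation for smooth functions in dimension at most four.

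The main result of this paper is that, in any fixed dimension, about $1/\MSE(k^*)$ responses suffice. This is the square root of the count above, and is at most of order $k^*$. The responses to be observed are selected in advance, from the design alone. They can be used to choose among any given list of local averaging estimators, with the guarantee one would expect from that many validation points if all the training responses were free. We prove that this is optimal up to logarithmic factors, and that the order $t^{-2}$ cannot be avoided when the dimension is unbounded.

\section{Main result}\label{main}

Let $n\ge3$ and let $\bx_1,\ldots,\bx_n$ be distinct deterministic points of $\rr^d$. Let $y_i=\mu_i+\epsilon_i$, where $\mu_i=m(\bx_i)$ and the $\epsilon_i$ are independent with mean zero. They need not be identically distributed. Assume that for some $K>0$ and all $i$,
\begin{equation}\label{assume}
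\mu_i^2\le K,\qquad \ee\exp(\epsilon_i^2/K)\le2.
\end{equation}
For each $i$, sort the other points by their distance from $\bx_i$, breaking ties in any fixed way. Let $r_{ij}\in\{1,\ldots,n-1\}$ be the rank of $\bx_j$, and let $N_k(i)=\{j\ne i:r_{ij}\le k\}$. By a \emph{rule} we mean a deterministic $n\times n$ matrix $W=[w_{ij}]$ such that
\begin{equation}\label{rule}
w_{ii}=0,\qquad \sum_j|w_{ij}|\le1,\qquad |w_{ij}|\le\frac1{r_{ij}}\quad(j\ne i).
\end{equation}
As in \cite{az19}, its mean squared error is
\[
\MSE(W):=\frac1n\sum_{i=1}^n\ee\bigl(\mu_i-(W\by)_i\bigr)^2 .
\]
The $k$-NN rule $W_k$ has $w_{ij}=1/k$ for $j\in N_k(i)$ and $w_{ij}=0$ otherwise, and we write $\MSE(k)=\MSE(W_k)$. More generally, \eqref{rule} holds whenever each row is a probability vector on the other points that is nonincreasing in the rank. This covers kernel estimators with a nonincreasing radial kernel, the nonnegative weights of \cite{sam12}, and every local choice of $k$ that is computed from the design, such as those of \cite{kp11, zl21}.

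We now describe the procedure. It is given $K$, a budget $1\le T\le n$, and an upper bound $M$ on the number of rules to be compared. Put
\begin{equation}\label{params}
L:=\log n,\quad R:=\lceil L\rceil\lceil\log(Mn^3)\rceil,\quad q:=\frac{T}{a_d\,nRL^4},\quad \tau:=a_dKL^4,
\end{equation}
where $a_d\ge1$ is a sufficiently large constant depending only on $d$. Number the design points in the order provided by Lemma \ref{list} below. This order has the effect that consecutive points share their neighbors, at all scales at once. Let $J=\lceil\log_2n\rceil$. For each $s\in\{1,2,4,\ldots,2^J\}$, cut $\{1,\ldots,2^J\}$ into consecutive \emph{blocks} of length $s$. Indices larger than $n$ are ignored throughout. There are at most $4n$ blocks.

The procedure consists of $R$ independent \emph{runs}. In one run, we mark each block independently with probability $q$, and we draw independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$. For a block $G$ of length $s$, for $i\in G$ and for $j\ne i$, put $p_{ij}:=\min\{1,s/r_{ij}\}$. Define
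\begin{equation}\label{FG}
F_G(W):=\sum_{i\in G}\biggl(y_i-\sum_{j\ne i}\frac{1_{\{U_j\le p_{ij}\}}}{p_{ij}}\,w_{ij}y_j\biggr)^2 .
\end{equation}
This is the leave-one-out score of the block, with the distant neighbors thinned out. Whatever the rule, it involves only the responses indexed by
\[
S_G:=G\cup\bigl\{j\notin G:\ U_j\le\max_{i\in G}p_{ij}\bigr\}.
\]
Let $\psi(u):=\sign(u)(|u|-\tau)_+$. For two rules $W$ and $W'$, put
\[
Q_G:=\psi\bigl(F_G(W)-F_G(W')\bigr),\qquad D_G:=Q_G-Q_{G'}-Q_{G''},
\]
where $G'$ and $G''$ are the two halves of $G$. If $s=1$, put $D_G:=Q_G$. The estimate of $\MSE(W)-\MSE(W')$ given by the run is
\begin{equation}\label{Z}
Z(W,W'):=\frac1{qn}\sum_{G\text{ marked}}D_G .
\end{equation}
Since $S_{G'}\cup S_{G''}\subseteq S_G$, the run needs only the responses in the union of the sets $S_G$ over the marked blocks. If this union has more than $T/R$ elements, the run is declared \emph{void}: it observes nothing and reports $Z=0$.

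Let $\hat\Delta(W,W')$ be the median of the $R$ estimates, taken as the midpoint of the two middle values if $R$ is even. From a family $\cW$ of rules we select
\begin{equation}\label{select}
\hat W:=\argmin_{W\in\cW}\ \max_{W'\in\cW}\hat\Delta(W,W').
\end{equation}
At most $T$ responses are observed in all. Their indices depend neither on the responses nor on which rules belong to $\cW$.

The parts of this construction have precedents. The telescoping sum \eqref{Z} is a randomized multilevel Monte Carlo estimate \cite{g08, rg15}. Coordinated sampling with probabilities inversely proportional to rank is used in all-distances sketches \cite{c15}. Selection by the min-max of medians is used in \cite{ll20}.

\begin{theorem}\label{upper}
There are constants $a_d$ and $C_d$, depending only on $d$, such that the following holds under \eqref{assume}. For every family $\cW$ of at most $M$ rules, with probability at least $1-n^{-2}$,
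\[
\sqrt{\MSE(\hat W)}\le\min_{W\in\cW}\sqrt{\MSE(W)}+C_d(\log n)^5\sqrt{\frac{K\log(Mn)}{T}}.
\]
\end{theorem}

Both errors in the theorem are those of estimators that use all $n$ responses. Now take $\cW=\{W_1,\ldots,W_{n-1}\}$ and $M=n$, and write $\hat W=W_{\hat k}$. If every $\epsilon_i$ has variance at least $\sigma^2>0$, then $\MSE(k)\ge\sigma^2/k$, and we get the following.

\begin{corollary}\label{onepred}
In this situation there is a constant $C_d'$, depending only on $d$, such that if $k_0\ge1$, $0<t\le1$ and
\[
C_d'\,\frac{K}{\sigma^2t^2}\,k_0(\log n)^{11}\le T\le n,
\]
then $\MSE(\hat k)\le(1+t)\min_{k\le k_0}\MSE(k)$ with probability at least $1-n^{-2}$.
\end{corollary}

With $k_0=k^*$, the corollary says that a budget of polylogarithmically many optimal predictions is enough to find a nearly optimal $k$. For example, if $\MSE(k^*)$ has the order $n^{-4/(4+d)}$ associated with twice differentiable functions, then by Theorem \ref{upper}, $n^{4/(4+d)}(\log n)^{12}$ responses give $\MSE(\hat k)/\MSE(k^*)\to1$ in probability. This is a vanishing fraction of the data in every dimension.

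If $K$ is unknown, it can be replaced by $\log n$, which is valid for large $n$ and costs one more logarithmic factor in $T$. We have not tried to reduce the power of the logarithm or the constants, and we count responses rather than arithmetic operations.

The next theorem shows that the dependence on $T$ and $M$ is optimal up to powers of $\log n$, and that the dimension has to be bounded. Call $\sqrt{\MSE(\hat W)}-\min_{W\in\cW}\sqrt{\MSE(W)}$ the \emph{regret}. By a \emph{$T$-procedure} we mean any randomized method that observes at most $T$ responses, each chosen in the light of the earlier ones, and outputs some $\hat W\in\cW$.

\begin{theorem}\label{lower}
Let the $\epsilon_i$ be standard normal. There is a universal constant $c>0$ with the following properties.
\begin{enumerate}[\upshape(a)]
\item Let $\ell$ divide $T$, let $n$ be a multiple of $10^5T$, and let $\bx_i=i\in\rr$. Cut the design into $\ell$ equal consecutive segments, and let $\cW$ consist of the $(n-1)^\ell$ rules that use one value of $k$ on each segment. For every $T$-procedure there is $\bmu\in[-1,1]^n$ for which the expected regret is at least $c\sqrt{\ell/T}$.
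\item For every large $T$ there is a design of $n\le2T^{13}$ distinct points in $\rr^n$ such that, with $\cW=\{W_1,\ldots,W_{n-1}\}$, every $T$-procedure has expected regret at least $c(T\log T)^{-1/4}$ for some $\bmu\in[-2,2]^n$.
\end{enumerate}
\end{theorem}

The case $\ell=1$ of part (a) is the problem of choosing a single $k$.

\section{Proof}\label{proofs}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, and $\|X\|_p=(\ee\|X\|^p)^{1/p}$ for a random vector or scalar $X$. The symbols $C$ and $c$ stand for positive universal constants, and $\gamma_d$ for a constant depending on $d$ alone. They need not be the same at each occurrence. After dividing the responses by $\sqrt K$, we may assume in the proof of Theorem \ref{upper} that $K=1$. Then $|\mu_i|\le1$ and $\sigma_i^2:=\ee\epsilon_i^2\le1$.

Theorem \ref{upper} follows from an estimate for a single run.

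\begin{lemma}\label{onerun}
If $a_d$ is large enough, a run observes any given response with probability at most $1/(100R)$. Moreover, for any two rules $W$ and $W'$, with probability at least $0.97$,
\begin{equation}\label{accurate}
\bigl|Z(W,W')-\MSE(W)+\MSE(W')\bigr|\le\eta\sqrt{\MSE(W)+\MSE(W')},
\end{equation}
where $\eta:=\gamma_d\sqrt{L^5/(qn)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
The estimates of different runs are dependent, because two runs may observe the same response. We deal with this as in the tail bound for read-$\nu$ families \cite{glss15}. Let $\omega_r$ consist of the marks and uniform variables of run $r$. Put $\nu=\lceil L\rceil$, and let $\Omega$ be the event that no response is observed by more than $\nu$ runs. This event is determined by $\omega_1,\ldots,\omega_R$, and by Lemma \ref{onerun},
\[
\pp(\Omega^c)\le n\binom R\nu(100R)^{-\nu}\le n\,100^{-\nu}\le n^{-3}.
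\]
Fix $W$ and $W'$, and let $I_r$ be the indicator that \eqref{accurate} fails in run $r$. Given $\omega_r$, it is a function of the responses observed in that run. Finner's inequality \cite{f92} states that if $g_1,\ldots,g_R$ are nonnegative functions of independent random variables, and each variable enters at most $\nu$ of them, then $\ee\prod_rg_r\le\prod_r(\ee g_r^\nu)^{1/\nu}$. We apply it conditionally on $\omega_1,\ldots,\omega_R$, and then use the independence of the $\omega_r$ and Jensen's inequality. This gives
\begin{align*}
\ee\Bigl[1_\Omega\exp\Bigl(\frac3\nu\sum_rI_r\Bigr)\Bigr]
&\le\prod_r\ee\Bigl[\ee\bigl(e^{3I_r}\mid\omega_r\bigr)^{1/\nu}\Bigr]\\
&\le\bigl(1+0.03(e^3-1)\bigr)^{R/\nu}\le e^{R/(2\nu)}.
\end{align*}
By Markov's inequality, the probability that $\Omega$ occurs and $\sum_rI_r\ge R/2$ is at most $e^{-R/\nu}\le1/(Mn^3)$. When $\sum_rI_r<R/2$, the median $\hat\Delta(W,W')$ satisfies \eqref{accurate}.

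Let $W^*$ minimize $\MSE$ over $\cW$. Since $\hat\Delta$ is antisymmetric, with probability at least $1-2n^{-3}\ge1-n^{-2}$ it satisfies \eqref{accurate} for all pairs $(W,W^*)$ and $(W^*,W)$ with $W\in\cW$. Assume this. Write $\alpha=\sqrt{\MSE(W^*)}$ and $\sqrt{\MSE(W)}=\alpha+x_W$, so that $x_W\ge0$. Then for every $W\in\cW$,
\begin{align*}
\hat\Delta(W^*,W)&\le(\eta-x_W)(2\alpha+x_W)\le\eta(2\alpha+\eta),\\
\hat\Delta(W,W^*)&\ge(x_W-\eta)(2\alpha+x_W).
\end{align*}
If $x_W>2\eta$, the last expression exceeds $\eta(2\alpha+\eta)$, and so $W$ is not selected in \eqref{select}. Hence the regret is at most $2\eta$. Finally, \eqref{params} gives $\eta^2\le\gamma_dL^9R/T\le\gamma_dL^{10}\log(Mn)/T$.
\end{proof}

Two facts are needed for Lemma \ref{onerun}: blocks must be cheap to observe, and their scores must be accurate. The first is a matter of geometry. Recall the proof of Stone's lemma \cite{s77, gkkw02}. Divide the space around $\bx_j$ into $\gamma_d$ cones of angular diameter less than $\pi/3$, and sort the points of each cone by distance from $\bx_j$. Each point is then strictly closer to its predecessors than to $\bx_j$. So if $\bx_i$ is the $t$-th point of its cone, then $r_{ij}\ge t$. In particular,
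\begin{equation}\label{stone}
\sum_{i\ne j}\frac1{r_{ij}}\le\gamma_dL\qquad\text{for every }j.
\end{equation}
These cones and orders depend on $j$. The next lemma shows that one order serves for all $j$, however the points are spread. An \emph{interval} of a list is a set of consecutive entries. We call an interval \emph{good for $j$} if it does not contain $\bx_j$, and $\|\bx_i-\bx_{i'}\|<\|\bx_i-\bx_j\|$ whenever $\bx_{i'}$ precedes $\bx_i$ in the interval.

\begin{lemma}\label{list}
The design points can be listed so that, for every $j$, the entries other than $\bx_j$ can be partitioned into at most $\gamma_dL^2$ intervals that are good for $j$.
\end{lemma}

For the second fact, put $E_G(W):=\sum_{i\in G}\ee(\mu_i-(W\by)_i)^2$. The bound below does not involve the length of the block.

\begin{lemma}\label{block}
For any block $G$ and any rule $W$, with probability at least $1-2n^{-10}$,
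\[
\Bigl|F_G(W)-\sum_{i\in G}\epsilon_i^2-E_G(W)\Bigr|\le\gamma_d\bigl(L^2\sqrt{E_G(W)}+L^4\bigr).
\]
\end{lemma}

As in \cite{az19}, we will treat the score as a quadratic form in the noise. We need a variant of the Hanson--Wright inequality \cite{rv13} that keeps track of the actual variances. A bound of a similar kind appears in \cite{b19}.

\begin{lemma}\label{quad}
Let $\bA=[a_{ij}]$ be an $n\times n$ matrix and let $\ba\in\rr^n$. Put $X=\beps^T(\bA\beps+\ba)$ and $v^2=\ee\|\bA\beps+\ba\|^2$. Then $|X-\ee X|\le C(Lv+L^2\|\bA\|)$ with probability at least $1-n^{-10}$.
\end{lemma}

We first deduce Lemma \ref{onerun}, and then prove these three lemmas.

\begin{proof}[Proof of Lemma \ref{onerun}]
Fix $j$ and a block length $s$. If $\bx_i$ is in position $u$ of an interval $I$ that is good for $j$, then $r_{ij}\ge u$. For $t\ge3$, the $t$-th block of length $s$ that meets $I$ does so only in positions beyond $(t-2)s$, and so $p_{ij}\le1/(t-2)$ there. Hence the sum of $\max_{i\in G\cap I}p_{ij}$ over the blocks $G$ of length $s$ that meet $I$ is at most $3+L$. Sum this over the intervals of Lemma \ref{list}, add $1$ for the block containing $j$, and sum over the $J+1$ lengths. The result is
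\[
\sum_G\pp(j\in S_G)\le\gamma_dL^4 .
\]
So $j$ lies in $S_G$ for some marked $G$ with probability at most $q\gamma_dL^4$. If $a_d$ is large enough, this is at most $T/(100nR)$. Since $T\le n$, the first claim follows. By Markov's inequality, the run is void with probability at most $0.01$. It remains to show that the sum \eqref{Z}, defined without regard to voiding, satisfies \eqref{accurate} with probability at least $0.98$.

Put $\Delta_G=E_G(W)-E_G(W')$ and $V_G=E_G(W)+E_G(W')$, so that $|\Delta_G|\le V_G$. With probability at least $1-16n^{-9}\ge0.99$, the bound of Lemma \ref{block} holds for both rules and all blocks. Condition on values of the noise and of the $U_j$ for which this is so. If $a_d$ is large enough, then for each $G$,
\[
F_G(W)-F_G(W')=\Delta_G+e_1+e_2,\qquad|e_1|\le\gamma_dL^2\sqrt{V_G},\quad|e_2|\le\tau .
\]
The constant $a_d$ is now fixed. The number $\psi(\Delta_G+e_2)$ lies between $0$ and $\Delta_G$, and it is within $2\tau$ of $\Delta_G$. Since $\psi$ is $1$-Lipschitz and $\min\{V_G,2\tau\}\le\sqrt{2\tau V_G}$, we get
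\begin{equation}\label{QG}
|Q_G-\Delta_G|\le|e_1|+\min\{V_G,2\tau\}\le\gamma_dL^2\sqrt{V_G}.
\end{equation}
Thus the threshold has removed the additive error term.

If $G$ has length at least $2$, then $\Delta_G=\Delta_{G'}+\Delta_{G''}$, and \eqref{QG} gives $|D_G|\le\gamma_dL^2\sqrt{V_G}$. The same bound holds for length $1$, because then $|\Delta_G|\le V_G\le10$. Let $V=\MSE(W)+\MSE(W')$. For each length, the numbers $V_G$ add up to $nV$. Therefore
\[
\sum_GD_G^2\le\gamma_dL^5nV .
\]
The marks are independent of the variables on which we have conditioned. So \eqref{Z} has conditional variance at most $\gamma_dL^5V/(qn)$. By telescoping, its conditional mean is $Q_{G_0}/n$, where $G_0$ is the block of length $2^J$. By \eqref{QG}, this mean is within $\gamma_dL^2\sqrt{V/n}$ of $\MSE(W)-\MSE(W')$. Since $q\le1$, Chebyshev's inequality gives \eqref{accurate} with conditional probability at least $0.99$.
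\end{proof}

\begin{proof}[Proof of Lemma \ref{list}]
The construction combines Whitney cubes with the heavy-path idea of \cite{st83}. Orders derived from shifted dyadic grids are used for other proximity problems in \cite{chj20}.

\smallskip\noindent\emph{The grid.} Let $\delta=(6n)^{-2}$, and rescale the design to have diameter less than $\delta$. We claim that after a translation,
\begin{equation}\label{deep}
\dist(\bx_j,\rr^d\setminus P)\ge\delta h
\end{equation}
whenever $\bx_j$ lies in a half-open dyadic cube $P$ of side $h\le1$. It suffices to treat one coordinate, with values $u_1,\ldots,u_n$. Let $b$ be a power of $2$ with $3n<b\le6n$, and let $I_0=[0,1]$. Given a closed interval $I_t$ of length $b^{-t}$, cut it into $b$ equal closed parts. For each $j$, the set
\[
\{a:\dist(u_j-a,\,b^{-t}\zz)<b^{-t-1}\}
\]
meets at most three parts. So some part $I_{t+1}$ avoids all $n$ of these sets. Subtract from every $u_j$ the common point of the intervals $I_t$. For a dyadic $h\le1$, the least $t\ge0$ with $b^{-t}\le h$ satisfies $h\zz\subseteq b^{-t}\zz$ and $b^{-t-1}\ge h/b^2$. This proves \eqref{deep}. In particular, the whole design lies in one dyadic unit cube.

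\smallskip\noindent\emph{The list.} We define a tree of dyadic cubes, called \emph{cells}, with this unit cube as its root. Let $Q$ be a cell. Pass repeatedly from a cube to a dyadic child containing the most design points, starting from $Q$. This singles out a design point $\bz=\bz_Q$. Any dyadic cube in $Q$ that misses $\bz$ lies in a child that was passed over, and so it contains at most half of the design points of $Q$.

The maximal dyadic cubes $P\subset Q$ with $100\diam P\le\dist(\bz,P)$ partition $Q\setminus\{\bz\}$. Those that contain a design point are the \emph{subcells} of $Q$. The dyadic parent of a subcell $P$ violates the defining inequality, and hence
\begin{equation}\label{whitney}
100\diam P\le\dist(\bz,P)\le202\diam P .
\end{equation}
A subcell contains at most half of the design points of $Q$. So the tree is finite, each design point lies in at most $1+\log_2n$ cells, and each design point equals $\bz_Q$ for exactly one cell $Q$.

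Partition the unit sphere into $\gamma_d$ sets of diameter at most $1/100$. Put two subcells of $Q$ in the same \emph{group} if the directions from $\bz$ to their centers lie in the same set. Let $r(P)$ be the distance from $\bz$ to the center of $P$. To list the design points of $Q$, put $\bz$ first and then the groups one after another. Within a group, take the subcells in increasing order of $r(P)$. Within a subcell, list the points recursively. The points of every cell then form an interval.

\smallskip\noindent\emph{The subcells of one cell.} Fix $j$. Call a cell $P$ \emph{far} if $\dist(\bx_j,P)>\diam P$, and \emph{near} otherwise. The points of a far cell form a good interval for $j$. Let $Q$ be any cell, and put $\bz=\bz_Q$ and $\rho=\|\bx_j-\bz\|$. Call a subcell $P$ of $Q$ \emph{inner} if $r(P)<\rho/10$, \emph{outer} if $r(P)>10\rho$, and \emph{middle} otherwise. Since $\diam P\le r(P)/100$, inner and outer subcells are far. By \eqref{whitney}, the middle subcells are disjoint cubes of diameter at least $c\rho$ in a ball of radius $11\rho$. So there are at most $\gamma_d$ of them, and there are none if $\rho=0$.

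The inner subcells of a group form an interval. It is good for $j$, since all its points lie within $\rho/9$ of $\bz$. The outer subcells of a group also form an interval, and we claim that it is good too. Let $\bx_{i'}$ precede $\bx_i$ in it, and put $\bu=\bx_i-\bz$ and $\bv=\bx_{i'}-\bz$. Since $\diam P\le r(P)/100$ for every subcell $P$, we have
\[
2\rho<\|\bv\|\le1.05\|\bu\|,
\]
and the directions of $\bu$ and $\bv$ are within distance $0.05$ of each other. Hence
\[
\|\bu-\bv\|^2\le\|\bu\|^2-1.8\|\bu\|\|\bv\|+\|\bv\|^2\le\bigl(\|\bu\|-\|\bv\|/2\bigr)^2 .
\]
It follows that $\|\bx_i-\bx_{i'}\|<\|\bu\|-\rho\le\|\bx_i-\bx_j\|$, as claimed.

Thus the points of $Q$ split into the single point $\bz_Q$, at most $\gamma_d$ good intervals, and the near subcells of $Q$. Apply this to the root, and then recursively to the near subcells. A single point other than $\bx_j$ is a good interval. So the number of good intervals obtained is at most $\gamma_d$ times the number of near cells.

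\smallskip\noindent\emph{The number of near cells.} At most $1+\log_2n$ cells contain $\bx_j$. Let $P$ be a near cell that does not. Let $Q$ be the smallest cell containing both $P$ and $\bx_j$, and put $\rho=\|\bx_j-\bz_Q\|$. The subcell of $Q$ that contains $P$ is near, because $P$ is. It is therefore a middle subcell, so $\rho>0$ and $\diam P\le\rho/10$. The point $\bx_j$ lies in a different subcell of $Q$, whose diameter is at least $\rho/203$ by \eqref{whitney}. By \eqref{deep},
\[
\diam P\ge\dist(\bx_j,P)\ge\frac{\delta\rho}{203\sqrt d}.
\]
Given $Q$, these bounds leave at most $\gamma_dL$ possible side lengths for $P$. For each side length, at most $\gamma_d$ dyadic cubes are near. As $Q$ contains $\bx_j$, there are at most $1+\log_2n$ choices of $Q$. So there are at most $\gamma_dL^2$ near cells.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
Let $s$ be the length of $G$. Let $\bH=[h_{ij}]$ be the matrix with
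\[
h_{ij}=w_{ij}1_{\{U_j\le p_{ij}\}}/p_{ij}\qquad(i\in G,\ j\ne i),
\]
and with all other entries zero. Fix $i\in G$ and put $\xi_j=h_{ij}-w_{ij}$. These variables are independent with mean zero. If $r_{ij}\le s$, then $\xi_j=0$. Otherwise \eqref{rule} gives $|h_{ij}|\le1/s$, $|\xi_j|\le1/s$ and $\ee\xi_j^2\le|w_{ij}|/s$. By Bernstein's inequality, for any fixed numbers $c_j\in[-1,1]$,
\[
\Bigl|\sum_jc_j\xi_j\Bigr|\le\frac{CL}{\sqrt s}
\]
with probability at least $1-n^{-12}$. Use this with $c_j=\mu_j$ and with $c_j=\sign(w_{ij})$. We find that, with probability at least $1-n^{-10}$, every $i\in G$ satisfies
\begin{equation}\label{thin}
\Bigl|\sum_j(h_{ij}-w_{ij})\mu_j\Bigr|\le\frac{CL}{\sqrt s},\qquad\sum_j|h_{ij}|\le CL .
\end{equation}
Fix values of the $U_j$ for which \eqref{thin} holds. Expectations below are over the noise only.

Let $\bh$ agree with $\bH\bmu-\bmu$ on $G$ and vanish elsewhere, and put $E'=\ee\|\bH\beps+\bh\|^2$. This is the analogue of $E_G(W)$ for the thinned weights. For $i\in G$ we have
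\[
\sum_j(h_{ij}-w_{ij})^2\le\frac1s\sum_j\bigl(|h_{ij}|+|w_{ij}|\bigr)\le\frac{CL}s .
\]
Together with \eqref{thin}, this gives $\ee(\bH\by-W\by)_i^2\le CL^2/s$. Summing over $i\in G$ and using the triangle inequality, we obtain
\begin{equation}\label{Eprime}
\bigl|\sqrt{E'}-\sqrt{E_G(W)}\bigr|\le CL .
\end{equation}

Next, $|h_{ij}|\le\max\{1/r_{ij},1/s\}$, and $\bH$ has at most $s$ nonzero rows. So by \eqref{stone}, its absolute column sums are at most $\gamma_dL$. The square of the operator norm is at most the product of the largest absolute row sum and the largest absolute column sum. Hence $\|\bH\|\le\gamma_dL$. Now
\[
F_G(W)-\sum_{i\in G}\epsilon_i^2=\|\bH\beps+\bh\|^2-2\beps^T(\bH\beps+\bh)=\|\bh\|^2+\beps^T(\bA\beps+\ba),
\]
where $\bA=(\bH^T-2\bI)\bH$ and $\ba=2(\bH^T-\bI)\bh$. This quantity has mean $E'$, because $\bH$ has zero diagonal. Also $\|\bA\|\le\gamma_dL^2$, and
\[
\ee\|\bA\beps+\ba\|^2=\ee\|\bA\beps\|^2+\|\ba\|^2\le\gamma_dL^2\bigl(\ee\|\bH\beps\|^2+\|\bh\|^2\bigr)=\gamma_dL^2E'.
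\]
By Lemma \ref{quad}, the quantity is within $\gamma_d(L^2\sqrt{E'}+L^4)$ of $E'$ with probability at least $1-n^{-10}$. The claim now follows from \eqref{Eprime}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
Let $p=10L$. By Markov's inequality, it suffices to show that $\|X-\ee X\|_p\le C(pv+p^2\|\bA\|)$. Note that
\[
v^2=\|\ba\|^2+\sum_{i,j}a_{ij}^2\sigma_j^2 .
\]
As the $\epsilon_j$ are sub-Gaussian, $\|\bu^T\beps\|_p\le C\sqrt p\,\|\bu\|$ for every fixed vector $\bu$. This takes care of the linear term $\ba^T\beps$. Since $n^{1/p}\le C$, we also have $\|\max_j|\epsilon_j|\|_{2p}\le C\sqrt p$. We will use the Rosenthal-type inequality \cite[Theorem 4.1]{p94}: for independent mean-zero random vectors $\xi_j$ in a Euclidean space and $p\ge2$,
\begin{equation}\label{ros}
\Bigl\|\sum_j\xi_j\Bigr\|_p\le C\sqrt p\,\Bigl(\sum_j\ee\|\xi_j\|^2\Bigr)^{1/2}+Cp\,\Bigl\|\max_j\|\xi_j\|\Bigr\|_p .
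\end{equation}

Let $\bA_0$ be $\bA$ with its diagonal set to zero, and let $\beps'$ be an independent copy of $\beps$. The decoupling inequality \cite[Theorem 6.1.1]{v18} gives $\|\beps^T\bA_0\beps\|_p\le4\|(\beps')^T\bA_0\beps\|_p$. By conditioning on $\beps$, this is at most $C\sqrt p\,\|\bA_0\beps\|_p$. The columns of $\bA_0$ have norm at most $\|\bA\|$. So \eqref{ros}, applied to $\epsilon_j$ times the $j$-th column, gives
\[
\|\bA_0\beps\|_p\le C\bigl(\sqrt p\,v+p^{3/2}\|\bA\|\bigr).
\]
This is the required bound for the off-diagonal part.

For the diagonal part, take $\xi_j=a_{jj}(\epsilon_j^2-\sigma_j^2)$. Splitting according to whether $\epsilon_j^2\le2p$, we get $\ee\epsilon_j^4\le2p\sigma_j^2+Ce^{-p}$. Hence $\sum_j\ee\xi_j^2\le2pv^2+C\|\bA\|^2$. Also $\|\max_j|\xi_j|\|_p\le Cp\|\bA\|$. A second application of \eqref{ros} completes the proof.
\end{proof}

It remains to prove the lower bounds. In both proofs we use the chain rule for the Kullback--Leibler divergence $\mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ for the total variation distance.

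\begin{proof}[Proof of Theorem \ref{lower}(a)]
We use Assouad's method. Put $\beta=\sqrt{\ell/T}$ and $P=10^4T/\ell$. The length of a segment is a multiple of $2P$, and $n-1\ge8P$. For $\theta\in\{0,1\}^\ell$ define $\bmu$ as follows. If $\theta_g=0$, it vanishes on segment $g$. If $\theta_g=1$, it takes the values $\beta$ and $-\beta$ alternately on stretches of $P$ points of that segment, beginning with $\beta$. The partial sums of $\bmu$ lie in $[0,P\beta]$, and its total sum is zero.

Let $e_g(k)$ be the mean squared error of $W_k$, averaged over segment $g$. If $\theta_g=0$, then $e_g(n-1)=1/(n-1)\le1/(8P)$, while $e_g(k)\ge1/(4P)$ for $k<4P$. Suppose that $\theta_g=1$. For $k=P/1000$, all but $2k$ points of each stretch have zero bias, so
\[
e_g(k)\le\frac{8\beta^2k}P+\frac1k\le\frac{\beta^2}8 .
\]
For $k\ge4P$, note that $N_k(i)\cup\{i\}$ is a set of consecutive integers. So the average of $\bmu$ over $N_k(i)$ is at most $(P+1)\beta/k\le\beta/2$ in absolute value, and $e_g(k)\ge\beta^2/4$.

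Let $\hat\theta_g$ be the indicator that the procedure uses some $k<4P$ on segment $g$, and let $\phi$ be the fraction of segments with $\hat\theta_g\ne\theta_g$. The bounds above show that $\min_{\cW}\MSE\le\beta^2$ and $\MSE(\hat W)-\min_{\cW}\MSE\ge c\phi\beta^2$. Hence the regret is at least $c\phi\beta$.

Let $\pp_\theta$ be the law of the transcript of the procedure. Let $T_g$ be the number of responses it observes in segment $g$, and let $\theta^g$ be $\theta$ with coordinate $g$ flipped. Then $\mathrm{KL}(\pp_\theta,\pp_{\theta^g})=\beta^2\ee_\theta T_g/2$. Since $\sum_gT_g\le T$,
\[
\frac1\ell\sum_{g=1}^\ell\mathrm{TV}(\pp_\theta,\pp_{\theta^g})\le\sqrt{\frac{\beta^2T}{4\ell}}=\frac12 .
\]
The probabilities that $\hat\theta_g$ is wrong under $\theta$ and under $\theta^g$ add up to at least $1-\mathrm{TV}(\pp_\theta,\pp_{\theta^g})$. Averaging over $g$ and $\theta$, we find a $\theta$ with $\ee_\theta\phi\ge1/4$.
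\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
We build a design in which the points of any small set share almost none of their neighbors. Let $\kappa=\lceil C_0\sqrt{T\log T}\rceil$, where $C_0$ is a large universal constant, and let $T$ be so large that $\kappa\le T$. Asymptotic notation refers to $T\to\infty$.

\smallskip\noindent\emph{The design.} Take $n_1=T^{13}$ \emph{leaves}, numbered $1,\ldots,n_1$, and $\kappa$ classes of $T^{10}$ \emph{hubs} each. The number of hubs is at most $T^{-2}n_1$. Let each leaf independently pick one uniform hub from each class. A given set of $t\le T$ leaves makes $t\kappa$ picks. The probability that at least $2t$ of them repeat an earlier pick is at most
\[
\binom{t\kappa}{2t}T^{-18t}\le(4T^{-16})^t .
\]
Since $\sum_{t\ge1}n_1^t(4T^{-16})^t<1$, we can fix the picks so that
\begin{equation}\label{expand}
\text{any $t$ leaves, $1\le t\le T$, together have more than $(\kappa-2)t$ hubs.}
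\end{equation}
In particular, two leaves share at most three hubs.

Prescribe the distance $1-\zeta$ between a leaf and each of its own hubs, the distance $1+\zeta(i+i')/(3n_1)$ between leaves $i$ and $i'$, and the distance $1+\zeta$ between all other pairs. For small $\zeta>0$ these distances are realized in $\rr^n$, because the Gram matrix of the edges at a vertex of a regular simplex is positive definite and stays so under small perturbations. Each leaf ranks its own hubs first, then the other leaves in numerical order, and then the remaining hubs.

\smallskip\noindent\emph{Two hypotheses.} Give each hub $j$ the value $\mu_j=2s_j$, where the $s_j$ are independent fair signs. Let $b_i$ be the average of $\mu_j$ over the hubs of leaf $i$. Under $\pp_0$ let $\mu_i=0$ at every leaf, and under $\pp_1$ let $\mu_i=b_i$.

Under $\pp_0$ we have $\MSE(n-1)=O(T^{-2})$, while $\MSE(k)\ge1/k$ for all $k$. So every $k<4\kappa$ has regret at least $(1/2-o(1))\kappa^{-1/2}$.

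Under $\pp_1$ the rule $W_\kappa$ is unbiased at the leaves, and so $\MSE(\kappa)=(1+o(1))/\kappa$. We have $\ee b_i^2=4/\kappa$ and $\operatorname{Var}(b_i^2)=O(\kappa^{-2})$. For $i\ne i'$ we have $\ee b_ib_{i'}=O(\kappa^{-2})$ and $\operatorname{Cov}(b_i^2,b_{i'}^2)=O(\kappa^{-4})$, as the two leaves share at most three hubs. By Chebyshev's inequality, the empirical variance of $b_1,\ldots,b_{n_1}$ is $(4+o(1))/\kappa$ with probability $1-o(1)$. For $k\ge4\kappa$, the form of the rankings gives, at every leaf $i$,
\[
\mu_i-(W_k\bmu)_i=\Bigl(1-\frac\kappa k\Bigr)b_i-\frac1k\sum_{u\le\min\{k-\kappa,\,n_1\}}b_u+O(\kappa^{-1}).
\]
The error term is uniform in $i$ and $k$. It accounts for the omission of leaf $i$ itself, and for the remaining hubs, which are reached only when $k\ge n_1$. The sum on the right does not depend on $i$. Hence, with probability $1-o(1)$, all $k\ge4\kappa$ satisfy $\sqrt{\MSE(k)}\ge(3/2-o(1))\kappa^{-1/2}$, and so they have regret at least $(1/2-o(1))\kappa^{-1/2}$.

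It is therefore enough to show that the laws of $\hat k$ under $\pp_0$ and $\pp_1$ are within $1/4$ in total variation. Indeed, we then have $\pp_0(\hat k<4\kappa)+\pp_1(\hat k\ge4\kappa)\ge3/4$, and so some $\bmu$ has expected regret at least $c\kappa^{-1/2}$.

\smallskip\noindent\emph{The divergence.} We enlarge the transcript as follows. Before a hub is observed, its sign is revealed. Before a leaf is observed, the signs of the hubs that it shares with previously observed leaves are revealed, one at a time. No sign is revealed twice. At every moment, then, an unrevealed hub belongs to at most one observed leaf. By \eqref{expand}, at most $3T$ signs are revealed in all, and there are at most $5T$ pairs consisting of an observed leaf and one of its revealed hubs.

Given the past, the unrevealed signs are independent and fair under $\pp_0$. Under $\pp_1$ their conditional law is proportional to $\prod_i\exp(-(y_i-b_i)^2/2)$, where the product is over the observed leaves. Distinct factors involve disjoint sets of unrevealed signs. We bound the conditional divergence of $\pp_1$ from $\pp_0$ at each step. Observing a hub whose sign is known contributes zero.

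Revealing the sign of a hub that belongs to no observed leaf also contributes zero. Suppose that the hub belongs to the observed leaf $i$. Flipping its sign changes $b_i$ by $4/\kappa$, so under $\pp_1$ its conditional log-odds $\lambda$ satisfy $|\lambda|\le4(|y_i|+2)/\kappa$. The contribution is $\log\cosh(\lambda/2)\le\lambda^2/8$. Under $\pp_0$, the maximum of $y_i^2$ over all leaves has mean at most $C\log T$. So these steps contribute at most $CT\kappa^{-2}\log T$ in expectation.

When leaf $i$ is observed, write $b_i=x_i+\xi$, where $x_i$ comes from the revealed signs and $\xi$ from the others. The latter signs are conditionally independent and fair. So $\xi$ is symmetric with $\ee\xi^4\le C\kappa^{-2}$, and $|x_i|\le2$. The log-likelihood ratio of $\pp_1$ to $\pp_0$ at $y_i=y$ is
\[
yx_i-\frac{x_i^2}2+\log\ee_\xi\bigl[\cosh((y-x_i)\xi)\,e^{-\xi^2/2}\bigr].
\]
By Jensen's inequality and the bound $\log\cosh u\ge u^2/2-u^4/12$, the last term is at least
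\[
\frac12\bigl((y-x_i)^2-1\bigr)\ee\xi^2-\frac1{12}(y-x_i)^4\,\ee\xi^4 .
\]
Averaging over a standard normal $y$ shows that this step contributes at most $x_i^2/2+C\kappa^{-2}$.

Under $\pp_0$, the signs of the hubs of a fixed leaf, taken in the order in which they are revealed and continued by fresh signs, are independent and fair. Let $Y$ be the maximum, over all leaves and all $1\le t\le\kappa$, of $t^{-1}$ times the squared sum of the first $t$ of these signs. By Hoeffding's inequality and a union bound, $\ee_0Y\le C\log T$. The sum of $x_i^2$ over the observed leaves is at most $4\kappa^{-2}\cdot5TY$. Adding all contributions, we get
\[
\mathrm{KL}(\pp_0,\pp_1)\le\frac{CT\log T}{\kappa^2}
\]
for the enlarged transcript. This is at most $1/8$ if $C_0$ is large, and Pinsker's inequality gives the required bound of $1/4$.
\end{proof}

\end{document}
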